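\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Anonymous Pareto-Optimal Strategyproof Rules Guarantee\\
the Hare Core Only up to $\Theta(\sqrt k)$ Disapprovals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang gave a rule that selects from the Hare core when no voter disapproves
more than two candidates. Becker, Greger, and Peters then showed that the core
is never empty, so existence does not need sparse disapproval. We show that
sparse disapproval makes the core compatible with strategyproofness, and we
bound how far this extends. Consider deterministic single-valued rules,
$k\ge43$ seats, and at most $r$ disapprovals per voter. If $r<\sqrt{8k}-3$,
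then approval voting, which is strategyproof, always returns a core committee.
This threshold is exact among strategyproof rules that break ties between
interchangeable candidates by a fixed order. It is optimal up to a constant
factor among anonymous, Pareto-optimal, strategyproof rules with arbitrary
tie-breaking: none guarantees the core once $r\ge\sqrt{12(k+1)}-4$. Both lower
bounds also hold for full justified representation. Under strategyproofness
alone we prove a weaker result, impossibility for $r\ge\lceil k/2\rceil+1$.
\end{abstract}

\section{Introduction}

Let $C$ be a set of $m$ candidates, of whom $k$ are to be elected. Voter $i$
approves a set $A_i\subseteq C$ and has a positive rational weight $w_i$, with
$\sum_iw_i=1$. Voter $i$ \emph{gains} from a target $T\subseteq C$ over a
committee $W$ if $|A_i\cap T|>|A_i\cap W|$. A nonempty target \emph{blocks}
$W$ if
\[
  \sum_{i\text{ gains}}w_i\ge\frac{|T|}{k}.
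\]
The \emph{Hare core} consists of the size-$k$ committees that no target
blocks~\cite{aziz2017}. Put $H_i=C\setminus A_i$. The election has
\emph{co-rank at most $r$} if $|H_i|\le r$ for all $i$.

Fang~\cite{fang2026} proved that the core is nonempty at co-rank two and asked
about higher co-rank. Becker, Greger, and Peters~\cite{becker2026} have since
proved nonemptiness for all approval elections, with a polynomial-time
algorithm. This leaves the question of what a bound on co-rank provides that
the unrestricted domain cannot.

Strategyproofness is a natural candidate. Peters~\cite{peters2018} showed that
on the unrestricted domain it conflicts with weak efficiency and a weak form
of justified representation, when $m>k\ge3$ and $k$ divides the number of
voters. He proposed domain restrictions as a way out. Related impossibilities
hold for set-valued rules~\cite{kluiving2020} and for party-approval
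elections~\cite{delemazure2023}. Lackner and Skowron~\cite{lackner2018} showed
that approval voting is the only committee scoring rule satisfying their
stochastic-dominance version of strategyproofness.

We show that approval voting selects from the core up to co-rank about
$\sqrt{8k}$, and that two broad classes of strategyproof rules cannot do
substantially better. The lower bounds assume neither a scoring form nor any
consistency across electorates. They also cannot be derived from
impossibilities for justified representation or its extended version (EJR),
because approval voting satisfies EJR up to co-rank $k/3$
(Section~\ref{sec:scope}). We know of no earlier threshold of this kind.

Several ingredients are borrowed. We describe committees by their missing
sets, following Fang. The upper bound averages over swaps, as in analyses of
proportional approval voting~\cite{aziz2017,peters2025}. Our test election
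resembles the counterexamples for that rule in the same papers. The lower
bounds end with a symmetry argument in the manner of May~\cite{may1952}, and
Lemma~\ref{lem:rename} is analogous to field expansion in the proof of Arrow's
theorem~\cite{sen1986}.

\section{Selection rule and main theorem}

Fix $C$, $k$, $r$, and the weighted electorate, and let $s=m-k$. A
\emph{ballot} is a disapproval set of size at most $r$. A \emph{rule} $f$ maps
each profile $P=(H_i)_i$ of ballots to one missing set $B=f(P)$ of size $s$,
and it elects $W=C\setminus B$. Since
\[
  |A_i\cap W|=k-|H_i|+|H_i\cap B|,
\]
voter $i$ wants $|H_i\cap B|$ to be large. We write $B-y+c$ for
$(B\setminus\{y\})\cup\{c\}$, and similarly for other additions and deletions.
A rule is
\begin{itemize}
\item \emph{core-selecting} if $C\setminus f(P)$ is in the Hare core for every
profile $P$;
\item \emph{strategyproof} if $|H_i\cap f(P)|\ge|H_i\cap f(P')|$ whenever the
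profile $P'$ differs from $P$ only in the ballot of voter $i$;
\item \emph{anonymous} if exchanging the ballots of equally weighted voters
never changes the outcome;
\item \emph{Pareto-optimal} if no committee is at least as good as the elected
one for every voter and better for some voter.
\end{itemize}
This incentive notion is cardinality-strategyproofness~\cite{peters2018}, with
misreports confined to co-rank at most $r$.

Two candidates are \emph{interchangeable} in a profile if exchanging their
names leaves the weighted multiset of ballots unchanged. A rule \emph{respects
priority} if there is a fixed order on $C$ such that the rule never elects a
candidate while omitting an earlier, interchangeable one. Any anonymous and
neutral set-valued rule has this property when ties are broken in favor of the
lexicographically first committee.

\emph{Approval voting} (AV) omits the $s$ candidates with the largest total
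weight of disapprovers. Ties are broken by a fixed order, with later
candidates omitted first. AV is anonymous and Pareto-optimal, and it respects
priority. It is also strategyproof~\cite{peters2018}: when a voter switches to
her true ballot $H$, no candidate outside $H$ overtakes a member of $H$ in the
ranking by disapproval.

AV maximizes $\sum_iw_i|H_i\cap B|$, the second of Fang's two objectives. The
first objective, coverage of two-candidate ballots, makes Fang's rule
manipulable. Take $s=1$ and three equal voters with ballots
$\{b\},\{b\},\{a\}$, where $a$ precedes a further candidate $c$. Fang's rule
omits $b$, but it omits $a$ if the third voter reports $\{a,c\}$.

\begin{theorem}\label{thm:main}
Let $k\ge43$, and consider elections of co-rank at most $r$.
\begin{enumerate}
\item[(a)] If $(r+3)^2<8k$, then for every $m\ge k$ and all voter weights, AV
is core-selecting under any tie-breaking.
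\item[(b)] If $(r+3)^2\ge8k$, then for some $m\le k+r$ and some number of
equally weighted voters, no strategyproof rule that respects priority is
core-selecting.
\item[(c)] If $(r+4)^2\ge12(k+1)$, then for some $m\le k+r$ and every number
$n\ge k^2$ of equally weighted voters, no anonymous, Pareto-optimal,
strategyproof rule is core-selecting.
\item[(d)] If $r\ge\lceil k/2\rceil+1$, then for $m=k+1$ and two equally
weighted voters, no strategyproof rule is core-selecting.
\end{enumerate}
\end{theorem}

Thus, for $k\ge43$, the largest co-rank at which strategyproof,
priority-respecting rules can guarantee the core for all candidate sets and
electorates is exactly $\lceil\sqrt{8k}\,\rceil-4$. For anonymous,
Pareto-optimal, strategyproof rules it lies between that value and
$\lceil\sqrt{12(k+1)}\,\rceil-5$.

\section{Proof}

\subsection{Approval voting below the threshold}

Let $W$ maximize the weighted approval score. A target with more than $k$
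members has quota above one. A target with $k$ members blocks only if all
voters gain, which contradicts maximality. The next lemma treats the smaller
targets.

\begin{lemma}\label{lem:av}
Let $|T|=k-d$ with $1\le d<k$. Let $S$ be a set of voters of weight at least
$(k-d)/k$ who all gain from $T$ over $W$, and put
$b=\max_{i\in S}|H_i\cap(T\setminus W)|$. Then either $k\le3r-3$, or $b\ge1$
and $8k\le(r+3)^2$.
\end{lemma}

\begin{proof}
Put $X=W\setminus T$, $Y=T\setminus W$, and $x=|Y|$. Then $x\ge1$, since
someone gains, and $|X|=x+d$. Write $a_i=|H_i\cap X|$ and $b_i=|H_i\cap Y|$.
The move from $W$ to $T$ changes voter $i$'s utility by $a_i-b_i-d$, so
$a_i\ge b_i+d+1$ for $i\in S$. Since $a_i\le x+d$ and $a_i+b_i\le r$, we get
\[
  b\le x-1,\qquad 2b+d+1\le r. \tag{1}
\]

By maximality of $W$, no member of $X$ has more disapproval weight than any
member of $Y$. Comparing the two averages gives
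\[
  \sum_i w_i\bigl(xa_i-(x+d)b_i\bigr)\le0.
\]
For $i\in S$ the expression in parentheses is at least $x+d(x-b)>0$. For every
other voter it is at least $-(x+d)\min(r,x)$, and these voters have total
weight at most $d/k$. Hence
\[
  (k-d)\bigl(x+d(x-b)\bigr)\le d\,(x+d)\min(r,x). \tag{2}
\]

Suppose first that $x>bd$. Then $x+d(x-b)>dx$, and (2) gives
\[
  (k-d)x<(x+d)\min(r,x)\le xr+dx.
\]
Thus $k<r+2d$. By (1) we have $d\le r-1$, so $k\le3r-3$.

Suppose instead that $x\le bd$, which forces $b\ge1$. By (1),
\[
  (b+1)\bigl(x+d(x-b)\bigr)-x(x+d)=(x-b-1)(bd-x)\ge0.
\]
So (2) gives $k-d\le d(b+1)$, that is, $k\le d(b+2)$. Also
$d+2(b+2)\le r+3$ by (1). The arithmetic-geometric mean inequality yields
$8k\le4\cdot d\cdot2(b+2)\le(r+3)^2$.
\end{proof}

Now let $k\ge43$ and $(r+3)^2<8k$. If $r\le15$, then $3r-3\le42<k$. If
$r\ge16$, then $8(3r-3)\le(r+3)^2<8k$. Both alternatives in
Lemma~\ref{lem:av} are therefore impossible, and part (a) follows.

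\subsection{A test election}

We use strategyproofness in the following form.

\begin{lemma}\label{lem:switch}
Let $f$ be strategyproof. Suppose that some voters replace their ballots by a
common ballot $H$, and that the outcome changes from $B$ to $B'$. Then
$|H\cap B'|\ge|H\cap B|$. In particular, $H\subseteq B$ implies
$H\subseteq B'$, and $B\subseteq H$ implies $B'\subseteq H$. If $H=B$, then
$B'=B$.
\end{lemma}

\begin{proof}
Change the ballots one at a time. If a step decreased the intersection of the
outcome with $H$, the voter just changed, with true ballot $H$, would profit
from reporting her previous ballot.
\end{proof}

The test election has positive integer parameters $x,d,s$ with
\[
  x+d\le k,\qquad s+d+x-1\le r. \tag{3}
\]
There are $m=k+s$ candidates. Choose disjoint sets $X,Y\subseteq C$ with
$|X|=s+d$ and $|Y|=x$, and put $V=X\cup Y$. For each $y\in Y$ there is a
nonempty \emph{bloc} $N_y$ of voters, whose \emph{standard ballot} is $V-y$.
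By (3), the set $V$ fits inside $C$ and the standard ballots have size at most
$r$. All remaining voters are \emph{outsiders}, and we require their total
weight to be at most $d/k$.

\begin{lemma}\label{lem:test}
Let $f$ be core-selecting, and let all blocs cast their standard ballots.
Whatever the outsiders report, the missing set $B$ satisfies $B\subseteq V$
and $Y\not\subseteq B$.
\end{lemma}

\begin{proof}
Otherwise $B\not\subseteq V-y$ for every $y\in Y$, so each bloc voter approves
some unelected candidate. The target $T=C\setminus X$ contains every candidate
that any bloc voter approves. Hence all bloc voters gain. They have weight at
least $1-d/k$, and $|T|=k-d\ge1$, so $T$ blocks.
\end{proof}

Given a core-selecting rule, keep the blocs at their standard ballots. Let
$j$ be the largest value of $|B\cap Y|$ over all reports of the outsiders.
Fix reports attaining it, with outcome $B_0$. By Lemma~\ref{lem:test}, we have
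$B_0\subseteq V$ and $j\le x-1$. Fix also a candidate $y_0\in Y\setminus B_0$.
Both square-root lower bounds start from these choices.

\subsection{Rules that respect priority}

Assume $(r+3)^2\ge8k$, and let $L=\lceil\sqrt{8k}\,\rceil$. Then $L\le r+3$
and $19\le L\le k$. Let $u$ be an integer nearest to $L/4$, and put
\[
  x=s=u-1,\qquad d=L-2u.
\]
These numbers are positive. They satisfy (3), because $x+d\le L$ and
$s+d+x-1=L-3$. Moreover,
\[
  ud=\frac{L^2}{8}-2\Bigl(u-\frac L4\Bigr)^2\ge k-\frac12,
\]
so $ud\ge k$. Take $u$ equally weighted voters: one for each bloc, and one
outsider. The outsider has weight $1/u\le d/k$, as required.

Suppose that $f$ is strategyproof and core-selecting and respects priority.
Take $Y$ to be the last $x$ candidates in its priority order. Since
$|B_0|=x>j$, there is a candidate $c_0\in B_0\cap X$. Put
\[
  B_1=B_0-c_0+y_0,
\]
so that $|B_1\cap Y|=j+1$. Let the outsider switch to the ballot $B_1$, which
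has size $x\le r$, and call the new outcome $B_2$.

Lemma~\ref{lem:switch} gives $|B_1\cap B_2|\ge x-1$. Lemma~\ref{lem:test}
gives $B_2\subseteq V$, and $|B_2\cap Y|\le j$ by the definition of $j$.
Therefore
\[
  B_2=B_1-y+c\qquad\text{for some }y\in B_1\cap Y\text{ and }
  c\in X\setminus B_1.
\]
Now let the voter in $N_y$ switch to the ballot $B_2$. By
Lemma~\ref{lem:switch}, the outcome remains $B_2$.

In the resulting profile, exchanging the names $c$ and $y$ exchanges the two
ballots $B_1$ and $B_2$. Every other ballot contains both $c$ and $y$ and is
unchanged. So $c$ and $y$ are interchangeable. The rule elects $y$ and omits
$c$, although $c$ precedes $y$. This contradiction proves part (b).

\subsection{Anonymous Pareto-optimal rules}

The rule may now resolve the contest between $c$ and $y$ in a way that depends
on all the other ballots. To handle this, we enlarge the missing set until the
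outsiders can stage more contests than there are blocs. One bloc must then win
two of them, and we turn those two wins into a violation of anonymity.

Assume $(r+4)^2\ge12(k+1)$, and let $L=\lceil\sqrt{12(k+1)}\,\rceil$. Then
$23\le L\le r+4$, and $k\ge43$ gives $L^2\le18k$ and $L\le k$. Let $u$ be an
integer nearest to $L/6$, and put
\[
  x=u-1,\qquad s=2x,\qquad d=L-3u.
\]
These numbers are positive. They satisfy (3), because $x+d\le L$ and
$s+d+x-1=L-4$. Moreover,
\[
  ud=\frac{L^2}{12}-3\Bigl(u-\frac L6\Bigr)^2\ge k+\frac14,
  \qquad
  2u(u-1)\le\frac{L^2}{18}\le k.
\]
In particular, $ud\ge k+1$.

Take $n\ge k^2$ equally weighted voters and put
$\beta=\lfloor n/u\rfloor-1\ge1$. Each bloc has $\beta$ voters. The outsiders
consist of a group $M$ of $\beta$ voters, $u$ \emph{helpers}, and at most
$u-1$ \emph{spare} voters. Their total weight is at most
\[
  \frac1u+\frac{2u-2}{n}\le\frac1u+\frac1{uk}\le\frac dk,
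\]
as required.

Suppose that $f$ is anonymous, Pareto-optimal, strategyproof, and
core-selecting. Put $Q=B_0+y_0$. Then
\[
  |Q|=s+1=2x+1\le r,\qquad |Q\cap Y|=j+1\le x.
\]
Hence $Q\cap X$ contains a set $E$ of size $x+1=u$. Index the helpers as $h_e$
for $e\in E$. For each $e\in E$, define the profile $P_e$ as follows.
\begin{itemize}
\item Every bloc casts its standard ballot.
\item The voters in $M$ report $Q-e$.
\item For each $e'\in E$, the helper $h_{e'}$ reports $Q-e'$.
\item The spare voters report $Q$.
\end{itemize}
These profiles differ only in the common ballot of $M$.

\begin{lemma}\label{lem:inside}
For every $e\in E$, there is $y(e)\in Q\cap Y$ with $f(P_e)=Q-y(e)$.
\end{lemma}

\begin{proof}
Start from the reports that give $B_0$, and let all outsiders switch to $Q$.
By Lemma~\ref{lem:switch}, the outcome is a subset of $Q$. Now move the
helpers and the voters in $M$ to their ballots in $P_e$, one at a time. We
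show that the outcome remains a subset of $Q$.

Consider a step in which a voter switches to $Q-e'$, where $e'\in E$. The old
outcome has at least $s-1$ members in $Q-e'$. By Lemma~\ref{lem:switch}, so
does the new outcome $B$. Suppose that $B$ contains some $z\notin Q$. Then all
its other members lie in $Q-e'$, so $e'\notin B$.

Compare $B$ with $B-z+e'$. Every outsider's ballot is a subset of $Q$, so only
bloc voters can disapprove $z$. All bloc voters disapprove $e'\in X$. Hence
the replacement hurts nobody. Any helper other than $h_{e'}$ disapproves $e'$
but not $z$, and is strictly better off. This contradicts Pareto optimality.

Thus $f(P_e)$ consists of all members of $Q$ but one. That member lies in $Y$,
since otherwise $|f(P_e)\cap Y|=j+1$.
\end{proof}

\begin{lemma}\label{lem:rename}
Let $e,e'\in E$ and $y=y(e)$. If the ballots of $N_y$ in $P_e$ are replaced by
$Q-e'$, then the outcome is $Q-e'$.
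\end{lemma}

\begin{proof}
First let $N_y$ switch to the ballot $H=Q-y-e'$. This is a subset of
$f(P_e)=Q-y$ and has size $s-1$. By Lemma~\ref{lem:switch}, the new outcome is
$H+z$ for some $z\notin H$.

Suppose that $z\ne y$, and compare $H+z$ with $H+y$. The voters in $N_y$ now
disapprove neither $z$ nor $y$, and all other voters disapprove $y$. Hence the
replacement hurts nobody. Either $z=e'$ or $z\notin Q$, so the helper $h_{e'}$
does not disapprove $z$ and is strictly better off. This contradicts Pareto
optimality.

The outcome is therefore $H+y=Q-e'$. By Lemma~\ref{lem:switch}, it is
unchanged when $N_y$ switches to $Q-e'$.
\end{proof}

Since $|E|>|Q\cap Y|$, there are distinct $e,e'\in E$ with $y(e)=y(e')$. Call
this candidate $y$. Applying Lemma~\ref{lem:rename} in both orders gives two
profiles:
\[
\begin{array}{ccc}
  \text{ballot of }M & \text{ballot of }N_y & \text{outcome}\\[2pt]
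  Q-e & Q-e' & Q-e'\\
  Q-e' & Q-e & Q-e
\end{array}
\]
All other ballots agree in the two profiles, and $|M|=|N_y|$. The outcomes
differ, contrary to anonymity. This proves part (c).

\subsection{Arbitrary rules}

Let $m=k+1$ and $d=\lceil k/2\rceil$, and assume $r\ge d+1$. Suppose that $f$
is a strategyproof, core-selecting rule for two equally weighted voters. We
identify each missing set with its single member.

If a voter reports a ballot $H$ of size $d+1$, then the outcome lies in $H$.
Otherwise she alone would block with the target $C\setminus H$, which has size
$k-d\le k/2$. By Lemma~\ref{lem:switch}, she obtains the same outcome by
reporting it as a singleton. This gives the following fact.
\begin{quote}
Whatever the other voter reports, there are at most $d$ candidates $c$ for
which a voter who reports $\{c\}$ fails to obtain the outcome $c$.
\end{quote}

For $y\in C$, put $Z_y=\{c\ne y:f(\{y\},\{c\})\ne c\}$. By the fact,
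$|Z_y|\le d$. Now fix distinct $c,c'\in C$. By the fact again, at least
$k-1-d$ candidates $y\notin\{c,c'\}$ satisfy $f(\{y\},\{c,c'\})=y$. For each
such $y$, both $c$ and $c'$ lie in $Z_y$, or else the second voter could
manipulate from $\{c,c'\}$. Counting the pairs $(y,\{c,c'\})$ with
$\{c,c'\}\subseteq Z_y$ gives
\[
  (k+1)\binom d2\ge\binom{k+1}{2}(k-1-d),
\]
that is, $d(d-1)\ge k(k-1-d)$. As $d\le(k+1)/2$, this implies
$(k^2-1)/4\ge k(k-3)/2$, which is false for $k\ge6$. This proves part (d) and
completes the proof of Theorem~\ref{thm:main}.

\section{An exact instance}

No step above relies on computation, and the boundary case can be checked by
hand. Let $k=50$. Part (a) places every AV committee in the core up to co-rank
$16$.

At co-rank $17$, the test election for part (b) has $x=s=4$ and $d=10$. There
are $54$ candidates and five voters, with $|X|=14$ and $|Y|=4$. Let the
outsider disapprove exactly $Y$. Each member of $V$ is then disapproved by
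four voters, so AV omits $Y$ when $Y$ comes last in the order. The four bloc
voters approve $36$ winners each. They approve $37$ members each of the
$40$-candidate target $C\setminus X$, and their weight $4/5$ meets its quota.
Part (b) shows that every other strategyproof, priority-respecting rule also
fails on some profile with these parameters. Part (c) applies from co-rank
$21$, with $x=3$, $s=6$, and $d=13$.

\section{Scope and open boundary}\label{sec:scope}

The lower bounds need less than the core. \emph{Full justified representation}
(FJR)~\cite{pps2021} requires that, if voters of total weight at least $|T|/k$
each approve at least $\ell$ members of a nonempty set $T$, then one of them
approves at least $\ell$ winners. We used the core only in
Lemma~\ref{lem:test} and at the start of the proof of part (d). In both
places, the blocking voters have approval sets of equal size, all contained in
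the target. Each of these violations is therefore a violation of FJR, and
parts (b)--(d) hold with FJR in place of the core.

EJR~\cite{aziz2017} behaves differently. An EJR violation is a blocking
coalition whose members all approve the entire target. This is the case $b=0$
of Lemma~\ref{lem:av}, so AV satisfies EJR whenever $k\ge3r-2$. Among
anonymous, Pareto-optimal, strategyproof rules, EJR is thus attainable up to
co-rank linear in $k$, while FJR and the core are attainable only up to
co-rank $\Theta(\sqrt k)$.

Parts (b)--(d) show failure for particular numbers of candidates, not for
every $m$. They concern deterministic single-valued rules and
cardinality-strategyproofness. We have not treated randomized rules or weaker
incentive notions. Two gaps remain within our model. For anonymous
Pareto-optimal rules, we do not know whether the leading constant is
$\sqrt8$, $\sqrt{12}$, or a value in between. For strategyproof rules with no
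further condition, Theorem~\ref{thm:main} places the threshold only between
$\lceil\sqrt{8k}\,\rceil-4$ and $\lceil k/2\rceil$.

\small
\begin{thebibliography}{99}

\bibitem{aziz2017}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{fang2026}
J.~Fang.
Sparse disapproval guarantees a nonempty Hare core.
arXiv:2609.04537, 2026.

\bibitem{becker2026}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem{peters2018}
D.~Peters.
Proportionality and strategyproofness in multiwinner elections.
In \emph{Proceedings of AAMAS}, 2018. Revised version: arXiv:2104.08594.

\bibitem{kluiving2020}
B.~Kluiving, A.~de~Vries, P.~Vrijbergen, A.~Boixel, and U.~Endriss.
Analysing irresolute multiwinner voting rules with approval ballots via SAT
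solving.
In \emph{Proceedings of ECAI}, 2020.

\bibitem{delemazure2023}
T.~Delemazure, T.~Demeulemeester, M.~Eberl, J.~Israel, and P.~Lederer.
Strategyproofness and proportionality in party-approval multiwinner elections.
In \emph{Proceedings of AAAI}, 2023. arXiv:2211.13567.

\bibitem{lackner2018}
M.~Lackner and P.~Skowron.
Approval-based multi-winner rules and strategic voting.
In \emph{Proceedings of IJCAI}, 2018.

\bibitem{peters2025}
D.~Peters.
The core of approval-based committee elections with few seats.
In \emph{Proceedings of IJCAI}, 2025. arXiv:2501.18304.

\bibitem{may1952}
K.~O. May.
A set of independent necessary and sufficient conditions for simple majority
decision.
\emph{Econometrica}, 20(4):680--684, 1952.

\bibitem{sen1986}
A.~Sen.
Social choice theory.
In \emph{Handbook of Mathematical Economics}, volume~3. North-Holland, 1986.

\bibitem{pps2021}
D.~Peters, G.~Pierczy\'nski, and P.~Skowron.
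Proportional participatory budgeting with additive utilities.
In \emph{Proceedings of NeurIPS}, 2021.

\end{thebibliography}
\end{document}
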